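# On the Polynomial Expressivity of Selective State-Space Layers: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state-space layers can multiply many tokens together within one layer. Cohen-Karlik et al. (2025) used this to show that four Mamba blocks with polynomial transitions, given positional encodings and padding, express every multivariate polynomial. We give a short, self-contained proof of their theorem. One block writes the polynomial on the padding, symbol by symbol, a second multiplies out each term, and a third adds the terms. No intermediate powers or cancellation arguments are needed. The proof also gives more: three blocks suffice, the width is $4L+5$ for $L$ variables regardless of the degree, and only the positional encoding depends on the polynomial.

## 1 Introduction

The Mamba architecture (Gu & Dao, 2023) is built on the S6 layer, a linear recurrence whose coefficients depend on the current token. Cohen-Karlik et al. (2025) measure its expressivity by the polynomials it can compute. A degree count separates S6 from linear attention (their Theorem 1). Their main expressivity result (their Theorem 2) says that four blocks express *every* polynomial, whereas linear attention needs depth logarithmic in the degree.

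Their proof first constructs powers of individual variables. It isolates a variable, duplicates it, and runs a recurrence over the copies. This recurrence returns a sum of many monomials, so it is run again on a modified sequence, and the two outputs are subtracted to leave one power. The powers are then arranged in a new sequence and multiplied by means of a second subtraction.

The unwanted monomials arise because one sequence serves both as the transition and as the input of the recurrence. When these roles are separated, the recurrence reads $h_t=a_th_{t-1}+b_t$. The pair $(a_t,b_t)=(0,c)$ now loads a coefficient $c$, and the pair $(x_j,0)$ multiplies by $x_j$. Every term of a polynomial is a list of such instructions.

**Our contributions** are as follows. (i) We prove the theorem by writing these instructions on the padding and executing them. The whole argument is in Section 4. (ii) The construction saves one block, and its width and weights are independent of the polynomial. (iii) Separately from the main proof, we treat arbitrary nonconstant polynomial transitions, restore the activations, and show that two blocks do not suffice in the basic model.

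## 2 Related Work

The closest work is Cohen-Karlik et al. (2025), which contains the only earlier proof of the theorem that we know of. Our descriptions refer to its arXiv version. We keep two of its devices: passing positional information through the gate, and holding a value with a transition equal to one. Huang et al. (2025) also use positional encodings to make S6 retain a prescribed token. Cirone et al. (2024) study approximation by selective state-space models through path signatures, and Lizaire et al. (2026) relate depth to polynomial degree in second-order RNNs.

Our other ingredients are also familiar. Lemma 1 is a key–value memory with one-hot keys, as in the fast-weight view of linear attention (Schlag et al., 2021). Padding serves as workspace for transformers in Pfau et al. (2024) and Merrill & Sabharwal (2025). Giannou et al. (2023) build fixed networks that execute a program supplied in the input. Evaluating a polynomial with one register for the current product and another for the sum is folklore. What we add is their combination into a direct proof, which invokes no result from these papers.

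## 3 Background

**Notations.** The input is $x=(x_1,\dots,x_L)\in\mathbb R^L$. It is padded to length $T$ by setting $x_t=0$ for $t>L$. We write $[E]$ for the indicator of a condition $E$, and $\otimes$ for the entrywise product.

**Mamba.** A linear encoder with a learnable positional encoding (PE) forms the tokens
$$U_t=W_{\rm in}x_t+\mathrm{PE}_t\in\mathbb R^D .$$
A block maps a token sequence $U$ to a token sequence $U'$ by
$$X=\sigma(\mathrm{Conv1D}(\mathrm{Linear}(U))),\qquad Z=\sigma(\mathrm{Linear}(U)),\qquad U'=\mathrm{Linear}(\mathrm{S6}(X)\otimes Z).$$
Here $\sigma$ is SiLU, and each linear layer applies one affine map at all positions. The output of the model is a linear function of the last token of the last block.

**S6.** In the polynomial S6 layer of Cohen-Karlik et al. with state size one, three row vectors $S_\Delta,S_B,S_C\in\mathbb R^{1\times D}$ and a polynomial $p_A$ determine
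$$\bar A_t=p_A(S_\Delta X_t),\qquad \bar B_t=S_BX_t,\qquad C_t=S_CX_t .$$
Starting from $h_0=0$, the layer computes
$$h_t=\bar A_th_{t-1}+\bar B_tX_t,\qquad \mathrm{S6}(X)_t=C_th_t. \tag{1}$$
We give the parameter $A$ the same value in every channel, so all channels share the scalars $\bar A_t,\bar B_t,C_t$. The entries of $X_t$ and $Z_t$ in a channel are called its *input* and its *gate*.

## 4 Theoretical Results

Section 4.1 fixes the model, and Section 4.2 states and proves the theorem.

### 4.1 Model Simplifications

We work in the setting of the original proof: the state size is one, the activations are removed, and the transition is linear, $\bar A_t=S_\Delta X_t$. We set Conv1D to the identity and use no skip connections.

In each block we reserve three channels, give them gate zero, and let $S_\Delta,S_B,S_C$ read one each. Then $\bar A_t,\bar B_t,C_t$ can be any affine functions of the incoming token. We always take $C_t=1$. To specify a block, it therefore suffices to name $\bar A_t$, $\bar B_t$, and the input and gate of each working channel, all as affine functions of the incoming token. Each working channel passes its state times its gate to the block's output layer. Unused channels have gate zero.

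### 4.2 Expressivity

The following statement contains Theorem 2 of Cohen-Karlik et al.

**Theorem 1.** *Let $P\in\mathbb R[x_1,\dots,x_L]$ be a sum of $m\ge1$ terms of degrees $d_1,\dots,d_m$. There is a model with three Mamba blocks, and also one with four, whose output is $P(x)$ for every $x\in\mathbb R^L$. Its width is $D=4L+5$ and its padded length is $T=L+\sum_i(d_i+1)$. All parameters other than the PE depend only on $L$.*

The proof uses one lemma, which says that the first block can fill the padding with any affine functions of the input.

**Lemma 1.** *Let $F_t:\mathbb R^L\to\mathbb R^r$ be affine maps for $L<t\le T$. An encoder followed by one block of width $(r+1)(L+1)+1$ can output, in its first $r$ coordinates, zero at each position $t\le L$ and $F_t(x)$ at each position $t>L$. Only the PE depends on the maps $F_t$.*

*Proof of Lemma 1.* Put $\tilde x_t=x_t+[t=L+1]$, so that $\tilde x_{L+1}=1$. For $t>L$, write
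$$F_t(x)=\sum_{j=1}^{L+1}\tilde x_jM_{tj},\qquad M_{tj}\in\mathbb R^r,$$
and for $t\le L$ set $M_{tj}=0$. Let the encoded token at position $t$ consist of $\tilde x_t$ together with $[t=j]$ and $M_{tj}$ for $j=1,\dots,L+1$. Everything here except $x_t$ is supplied by the PE.

Take $\bar A_t=1$ and $\bar B_t=\tilde x_t$. For each $j$, use a group of $r$ channels, all with input $[t=j]$, whose gates are the entries of $M_{tj}$. By (1), each state in this group equals $\tilde x_j$ from position $j$ onward. The group therefore outputs $\tilde x_jM_{tj}$ for $t>L$, and its gates vanish for $t\le L$. The output layer adds the groups. The block uses $r(L+1)+3$ channels, which is within the stated width. ∎

*Proof of Theorem 1.* Spell each term of $P$ as a *word*: its coefficient, followed by its variables with repetitions. Place the words one after another on positions $L+1,\dots,T$, with one symbol per position (see Table 1).

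**Step 1: Writing (first block).** For $t>L$, define
$$(a_t,b_t)=\begin{cases}(0,c)&\text{if the symbol at } t \text{ is a coefficient }c,\\ (x_j,0)&\text{if it is the variable }x_j,\end{cases}\qquad e_t=[\text{a word ends at }t].$$
These are affine functions of $x$. By Lemma 1 with $r=3$, the first block outputs $(a_t,b_t,e_t)$ for $t>L$ and $(0,0,0)$ for $t\le L$.

**Step 2: Multiplying (second block).** Take $\bar A_t=a_t$, $\bar B_t=1$, and one channel with input $b_t$ and gate $e_t$. Its state satisfies $h_t=a_th_{t-1}+b_t$. A coefficient overwrites the state, and a variable multiplies it. Hence the output $v_t=e_th_t$ is the value of the term whose word ends at $t$, and is zero if no word ends there.

**Step 3: Adding (third block).** Take $\bar A_t=\bar B_t=1$ and one channel with input $v_t$ and gate $1$. Its last output is $\sum_t v_t=P(x)$, which the model returns.

For exactly four blocks, append an identity block, with $\bar A_t=0$, $\bar B_t=1$ and gate $1$. ∎

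**Table 1.** The padded positions for $P=3x_1^2x_2-5x_3+7$.

| Symbol | $3$ | $x_1$ | $x_1$ | $x_2$ | $-5$ | $x_3$ | $7$ |
|---|---|---|---|---|---|---|---|
| $a_t$ | $0$ | $x_1$ | $x_1$ | $x_2$ | $0$ | $x_3$ | $0$ |
| $b_t$ | $3$ | $0$ | $0$ | $0$ | $-5$ | $0$ | $7$ |
| $h_t$ | $3$ | $3x_1$ | $3x_1^2$ | $3x_1^2x_2$ | $-5$ | $-5x_3$ | $7$ |
| $v_t$ | $0$ | $0$ | $0$ | $3x_1^2x_2$ | $0$ | $-5x_3$ | $7$ |

## 5 Discussion

The proof is now complete. This section relates it to attention and to other versions of the architecture.

**The Gap to Linear Attention.** For completeness, we recall the argument of Cohen-Karlik et al. for their Theorem 1. An attention layer $\sum_{s\le t}\phi(\langle q_t,k_s\rangle)\,W_VX_s$, with $\phi$ a polynomial of degree $p\ge1$, multiplies degrees by at most $2p+1$. A polynomial of degree $d$ thus needs at least $\log_{2p+1}d$ such layers, while three Mamba blocks always suffice. Even one unpadded S6 channel with $S_\Delta=S_B=S_C=1$ outputs $x_L\sum_jx_j^2\prod_{k>j}x_k$, which has degree $L+2$.

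Conversely, take the state size equal to the key dimension, and set $\bar A_t=1$, $\bar B_t=k_t$ and $C_t=q_t$. Then S6 outputs $\sum_{s\le t}\langle q_t,k_s\rangle X_s$. Applying $W_V$ in the output layer gives any causal linear attention head.

**Restoring the Other Components.** A larger state is accommodated by setting the additional rows of $S_B$ to zero. If there are skip connections, each block writes to fresh coordinates, initially zero, and the next block or the readout uses only those.

The activations can be restored exactly using the standard identity $\sigma(z)-\sigma(-z)=z$. Replace a channel with input $X$ and gate $Z$ by four channels with inputs $\sigma(\varepsilon X)$ and gates $\sigma(\eta Z)$, where $\varepsilon,\eta\in\{\pm1\}$. The vectors $S_\Delta,S_B,S_C$ recover the original $\bar A_t,\bar B_t,C_t$ by taking differences. With these fixed, a channel's output is bilinear in its input sequence and its gate. Adding the four outputs with signs $\varepsilon\eta$ therefore returns the original output.

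**Other Transitions.** Cohen-Karlik et al. also consider transitions built from Taylor polynomials of softplus and the exponential. The same three steps apply to them.

**Proposition 1.** *Fix any nonconstant polynomial $p_A$. With sufficient width and padding, every polynomial is expressed by three blocks, and by four, with transitions $\bar A_t=p_A(S_\Delta X_t)$.*

**The Role of the Third Block.** If each channel has its own $S_\Delta$, two blocks and $\deg P+1$ padded positions suffice. Give each word its own channel, let all words end at $T$, and put zeros before them. Lemma 1 writes the instructions, Step 2 runs in all channels at once, and the readout adds the terms. With a shared linear transition, the third block is necessary.

**Proposition 2.** *Let $L\ge2$ and $d>4(L+3)$. In the model of Section 4.1, no network of at most two blocks expresses $x_1^{d+1}-x_2^d$, whatever its width and padding.*

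Both propositions are proved in Appendix A.

## 6 Conclusions

Mamba's ability to express all polynomials follows from three uses of one recurrence: storing the variables, keeping a running product, and keeping a running sum. A single three-block network of width $4L+5$ evaluates any polynomial that is spelled out in its positional encoding. Appendix B records the scope of this result.

## References

Cirone, N. M., Orvieto, A., Walker, B., Salvi, C., and Lyons, T. Theoretical foundations of deep selective state-space models. *NeurIPS*, 2024.

Cohen-Karlik, E., Zimerman, I., Galanti, L., Atad, I., Globerson, A., and Wolf, L. On the expressivity of selective state-space layers: A multivariate polynomial approach. arXiv:2502.02209, 2025. Conference version in *AISTATS*, PMLR 300:136–144, 2026.

Giannou, A., Rajput, S., Sohn, J., Lee, K., Lee, J. D., and Papailiopoulos, D. Looped transformers as programmable computers. *ICML*, 2023.

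Gu, A. and Dao, T. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

Huang, N., Sarabia, M., Moudgil, A., Rodríguez, P., Zappella, L., and Danieli, F. Understanding input selectivity in Mamba: Impact on approximation power, memorization, and associative recall capacity. *ICML*, 2025.

Lizaire, M., Rizvi-Martel, M., Dupuis, É., and Rabusseau, G. On the role of depth in the expressivity of RNNs. arXiv:2604.02201, 2026.

Merrill, W. and Sabharwal, A. Exact expressive power of transformers with padding. *NeurIPS*, 2025.

Pfau, J., Merrill, W., and Bowman, S. R. Let's think dot by dot: Hidden computation in transformer language models. *COLM*, 2024.

Schlag, I., Irie, K., and Schmidhuber, J. Linear transformers are secretly fast weight programmers. *ICML*, 2021.

## A Proofs

*Proof of Proposition 1.* Write $q=p_A$ and $n=\deg q$, and fix a nonzero value $\lambda$ of $q$. Lemma 1 holds with the constant transition $\lambda$ in place of $1$: the stored value becomes $\lambda^{t-j}\tilde x_j$, and we replace $M_{tj}$ by $\lambda^{j-t}M_{tj}$.

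The $(n-1)$-fold finite difference of $q$ has degree exactly one. Hence $x_j$ is a linear combination of $1,q(x_j),\dots,q(x_j+n-1)$. Substituting into $P$ and expanding gives
$$P=\sum_i c_i\prod_k q(\ell_{ik}(x)),$$
where the $\ell_{ik}$ are affine and empty products are allowed. Place the words $c_i,\ell_{i1},\ell_{i2},\dots$ consecutively on the padding, with word $i$ running from position $\alpha_i$ to position $\omega_i$. Put $\kappa_t=\lambda^{T-t}$ for a three-block model, and $\kappa_t=(T-t+1)\lambda^{T-t}$ for a four-block model.

In the second block, take $\bar B_t=1$. Let $S_\Delta X_t$ equal $\ell_{ik}(x)$ at the position of that symbol, and zero at all remaining positions. Give word $i$ its own channel, with input $c_i[t=\alpha_i]$ and gate $[t=\omega_i]/\kappa_t$. The first block can supply all these quantities. The state of channel $i$ is zero before $\alpha_i$, equals $c_i$ at $\alpha_i$, and equals the $i$-th summand of $P$ at $\omega_i$. The sum $v_t$ of the channel outputs thus satisfies $\sum_t\kappa_tv_t=P$.

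Each remaining block applies the recurrence with $\bar A_t=\lambda$, $\bar B_t=1$ and gate $1$ to the preceding output. One such block ends with $\sum_t\lambda^{T-t}v_t$, and two end with $\sum_t(T-t+1)\lambda^{T-t}v_t$. In either case the result is $P$. ∎

*Proof of Proposition 2.* Let $P=x_1^{d+1}-x_2^d$ and $k=L+3$. Unrolling (1) shows that any affine function of a block's output at position $t$ has the form
$$\text{constant}+\sum_{s\le t}g_s\prod_{u=s+1}^t\bar A_u, \tag{2}$$
where $g_s$ is a linear combination of the entries of $C_t\bar B_sX_s\otimes Z_t$. In the first block, each factor is affine in $x$, and $\bar A_u$ is constant for $u>L$. Its outputs therefore have degree at most $4+(L-1)=k$. In particular, one block cannot express $P$.

Suppose that two blocks express $P$. In the second block, $\deg\bar A_u\le k$ and $\deg g_s\le4k$. Since $\deg P>4k$, some transition of this block is nonconstant. Let $f$ be the last such transition. For $t=T$, every product of transitions in (2) is either constant or divisible by $f$. Thus
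$$P=g+fR,\qquad \deg g\le4k,\qquad 1\le\deg f\le k .$$

Give $x_1$ weight $d$ and all other variables weight $d+1$. Both monomials of $P$ have weight $d(d+1)$, and every monomial of $g$ has smaller weight. Taking highest-weight parts in $fR=P-g$ shows that the highest-weight part $F$ of $f$ divides $P$. Hence $F$ involves only $x_1$ and $x_2$.

Two distinct monomials in these variables with equal weight have $x_1$-exponents that differ by a nonzero multiple of $d+1$. Since $\deg F\le k<d+1$, the polynomial $F$ is a single term. It is nonconstant because $f$ is. Some variable therefore divides $P$, which is false. ∎

## B Limitations

Like the original theorem, ours concerns exact real arithmetic and polynomial transitions. Some such restriction on the transitions is necessary. With the usual exponential transition and $A\le0$, we have $|\bar A_t|\le1$, so a block's output is $O((1+\|U\|)^5)$. No fixed depth can then express polynomials of all degrees on the whole of $\mathbb R^L$.

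Our construction uses one padded position per symbol of $P$, whereas the original handles terms in parallel channels. It thus trades width for length, both of which the original theorem leaves unrestricted. Proposition 2 is claimed only for the model of Section 4.1. The generalization bound of Cohen-Karlik et al. is a separate result and is not treated here.
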